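# Global Convergence of the Closed-loop Regularized Newton Dynamics: an Exact Criterion for Power-monotone Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamics $v\in A(x)$, $\alpha(\|v\|^2)\dot x+\dot v+v=0$ of Attouch, Redont and Svaiter, where $A$ is a maximal monotone operator with a zero. The feedback $\alpha$ is Borel and locally bounded above and away from zero, and $r^\kappa\alpha(r)$ is monotone near $0$ for some real $\kappa$; jumps are allowed. Within this class we give a condition on $\alpha$ that is necessary and sufficient for the weak convergence of all trajectories, for all such $A$, in an infinite-dimensional Hilbert space. If $\sqrt r/\alpha(r)$ does not tend to $0$ with $r$, the condition is exact in every dimension at least two and yields strong convergence. We evaluate it explicitly for power laws, for quantizations of the coefficient $\|v\|$, and for a family of oscillating laws.

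## 1 Introduction

Attouch and Svaiter [1] made the continuous Newton method well posed for every maximal monotone operator by adding a Levenberg–Marquardt term. Attouch, Redont and Svaiter [2] then let the coefficient of this term depend on the current residual. Their main theorem gives weak convergence for smooth feedback laws subject to a differential inequality, which admits the powers of the residual with exponent between zero and one.

Our purpose is to find exactly which feedback laws make the method converge. We do so in a class that contains the laws of that theorem and all nondecreasing laws, continuous or not. The answer depends on the size of the coefficient and on its fine oscillations. For example, the coefficient $\|v\|$ always gives convergence, but rounding it up to a power of two can destroy convergence for a convex function of two variables.

## 2 Preliminaries: Setting and Earlier Results

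Let $H$ be a real Hilbert space and $A:H\rightrightarrows H$ a maximal monotone operator. Let $\alpha:\,]0,\infty[\,\to\,]0,\infty[$ be Borel, and bounded above and away from zero on compact sets. We consider
$$v(t)\in A(x(t)),\qquad \alpha(\|v(t)\|^2)\,\dot x(t)+\dot v(t)+v(t)=0,\qquad v(0)\ne0. \tag{1}$$
A *trajectory* is a locally absolutely continuous pair $(x,v)$ on $[0,\infty[$ that satisfies the inclusion everywhere and the equation almost everywhere. One has $\|v(t)\|\ge e^{-t}\|v(0)\|$, so $v$ never vanishes. For $\alpha$ of class $C^1$, each initial point generates a unique trajectory [2, Section 5.1]. For other $\alpha$, our convergence statements apply to every trajectory.

Suppose $A^{-1}(0)\neq\emptyset$. Theorem 5.1 of [2] states that $x(t)$ converges weakly to a zero of $A$ if $\alpha$ is $C^1$, bounded near $0$, and
$$\limsup_{r\to0^+}\ r\alpha'(r)/\alpha(r)<1/2. \tag{2}$$
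It is deduced from the open-loop condition $\liminf\dot\lambda/\lambda>-1$ of [1] on a coefficient $\lambda(t)$. For nondecreasing $\alpha$ with jumps, [2, Theorem 5.2] gives relaxed solutions with $v(t)\to0$ in finite dimension, but does not give the convergence of $x$.

We assume that $\alpha$ is *power-monotone*:

**(H)** For some $\kappa\in\mathbb R$, the function $r^\kappa\alpha(r)$ is monotone near $0$.

For $C^1$ feedbacks, (H) holds as soon as (2) holds with $+\infty$ in place of $1/2$. Put
$$s(\tau)=e^{-\tau}/\alpha(e^{-2\tau}).$$
This is the ratio of the residual to the coefficient when $\|v\|=e^{-\tau}$. Fix an integer $N$ such that $e^{\kappa'\tau}s(\tau)$ is monotone on $[N-1,\infty[$ for some $\kappa'$.

Let $I$ be a compact interval and $m_I=\min\{1,|I|\}$. The $p$-variation of a function $w$ is $V_p(w;I)=\sup(\sum_i\|w(\tau_{i+1})-w(\tau_i)\|^p)^{1/p}$, the supremum being over partitions of $I$. For $w$ in the Sobolev space $H^1(I)$, scalar or vector valued, set
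$$[w]_I^2=V_2(w;I)^2+\int_I\|w'\|^2 .$$
A *bump* on $I$ is a nonnegative element of $H^1_0(I)$, extended by zero. Let $s_I$ be the largest mean of $s$ over a subinterval of $I$ of length $m_I$. Define
$$\omega(I)=\sup\Big\{-\int_I s\,w' :\ w\text{ a bump on }I,\ [w]_I\le1\Big\},\qquad \delta_I=\min\Big\{1,\frac{\omega(I)}{s_I\sqrt{m_I}}\Big\},$$
$$\Phi(I)=\min\big\{m_I\,\delta_I^2,\ \ s_I\sqrt{m_I}\,\delta_I^{3/2}\big\}.$$
Since $-\int sw'=\int w\,ds$, the number $\delta_I$ measures the relative rise of $s$ on $I$. Let $\Psi(J)$ be the supremum of $\sum_j\Phi(I_j)$ over finite families of nonoverlapping intervals in $J$. The criterion is
$$\Psi([N,\infty[)<\infty. \tag{C}$$
Under (2), $s$ is eventually decreasing, so $\Phi$ vanishes on all intervals far enough to the right.

The main points of the paper are as follows.

1) In Section 3 we write (1) in polar form. We show that $v(t)\to0$ whenever $A$ has a zero, even without (H).

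2) In Section 4 we prove that (H) and (C) imply convergence whenever $A$ has a zero.

3) In Section 5 we prove the converse by constructing convex functions with bounded nonconvergent trajectories. This gives the main result, Theorem 5.1: under (H), condition (C) is exact in infinite dimension, and in every dimension at least two if $s\not\to0$.

4) In Section 6 we evaluate (C) on explicit families.

Several works are close to ours. Attouch and Baillon [3] compare weak and strong convergence for the open-loop system. The closed-loop proximal systems of [4, 5] correspond to coefficients proportional to $\|v\|^{1-1/p}$, an exponent below one. Bolte and Pauwels [6] construct a smooth convex function on $\mathbb R^2$ whose unregularized Newton flow has a bounded nonconvergent trajectory. The quantity $\omega$ is a one-sided variant of the norm in the $U^2$–$V^2$ duality of Koch and Tataru, presented in [7]; we use no result of that theory.

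We write $X\lesssim Y$ for $X\le CY$ with $C$ depending only on $\alpha$ and $N$, and $X\approx Y$ for two-sided bounds.

## 3 Polar Form and Structure of the Feedback

### 3.1 Polar Form

Along a trajectory, set
$$\tau=-\log\|v\|,\qquad u=v/\|v\|,\qquad \theta=t-\tau,\qquad \sigma(t)=\int_0^t s(\tau)\dot\theta .$$
Then $\dot v=\|v\|(\dot u-\dot\tau u)$, and (1) reads
$$\dot x=-\dot\sigma\,u-s(\tau)\,\dot u. \tag{3}$$
Monotonicity gives $\langle\dot x,\dot v\rangle\ge0$, that is, $\|\dot u\|^2\le\dot\tau\dot\theta$. Since $\dot\tau+\dot\theta=1$, both $\tau$ and $\theta$ are nondecreasing. With $\Delta$ denoting increments over a time interval,
$$\|\Delta u\|\le\int\|\dot u\|\le(\Delta\tau\,\Delta\theta)^{1/2}. \tag{4}$$
By F. Riesz's characterization of $H^1$ through the sums $\sum\|\Delta u\|^2/\Delta\tau$, we have $u=U\circ\tau$ with $U\in H^1_{\rm loc}$ and $\int\|U'\|^2d\tau\le\Delta\theta$.

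For $z\in A^{-1}(0)$, the function $g=\langle x-z,u\rangle$ is nonnegative, and
$$\dot g=\langle x-z,\dot u\rangle-\dot\sigma,\qquad 
\frac{d}{dt}\frac{\|x-z\|^2}{2}=-s\langle x-z,\dot u\rangle-g\dot\sigma=-s\dot g-(s+g)\dot\sigma. \tag{5}$$

**Proposition 3.1** *If $A^{-1}(0)\ne\emptyset$, then $v(t)\to0$. Assumption (H) is not needed.*

*Proof* Otherwise $\tau$ has a finite limit $\tau_\infty$, $\theta\to\infty$, and $0<s_-\le s(\tau(t))\le s_+$. Choose $t_0$ with $s_+(\tau_\infty-\tau(t_0))\le s_-/2$. By (5), $\frac d{dt}\|x-z\|\le s_+\|\dot u\|$. Hence, by (4) and (5) on $[t_0,t]$,
$$0\le g(t)\le g(t_0)+\|x(t_0)-z\|(\Delta\tau\Delta\theta)^{1/2}+s_+\Delta\tau\Delta\theta-s_-\Delta\theta .$$
The right side tends to $-\infty$, a contradiction. ∎

### 3.2 Decomposition of the Half-line

We use the following elementary facts freely.

- The quantity $[w]_I^2$ is superadditive in $I$, and the oscillation of $w$ on $I$ is at most $\sqrt{m_I}\,[w]_I$.
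- We have $[\chi w]\le\|\chi\|_\infty[w]+\|w\|_\infty[\chi]$.
- We have $V_2(w;[a,d])\le V_2(w;[a,c])+\int_c^d\|w'\|$, so $V_2(w;[a,\cdot])$ is absolutely continuous.
- For bumps on nonoverlapping intervals, $[\sum w_j]^2\le\sum[w_j]^2$. Indeed, an increment joining two bumps can be split at a zero, because $(a-b)^2\le a^2+b^2$ for $a,b\ge0$.

Integration by parts gives $\omega(I)\le\sqrt{m_I}\,V_1(s;I)$. Therefore
$$s_I\delta_I\le V_1(s;I),\qquad \Phi(I)\le\min\{1,s_I,V_1(s;I)\}. \tag{6}$$
Thus (C) does not depend on $N$. Since $\Psi$ is superadditive, (C) implies $\Psi([T,\infty[)\to0$ as $T\to\infty$.

Put $y_i=\int_i^{i+1}s$. By (H), for $i\ge N$, $\tau\in[i,i+1]$, and $I\subset[N,\infty[$ with $|I|\le1$,
$$\min\{y_{i-1},y_{i+1}\}\lesssim s(\tau)\lesssim\max\{y_{i-1},y_{i+1}\},\qquad V_1(s;I)\lesssim\sup_I s. \tag{7}$$

Let $\eta\in\,]0,1]$, to be fixed in Lemma 3.2. Set $a_0=N$ and $Y_k=y_{a_k}$. Let $a_{k+1}$ be the least integer $i>a_k$ such that

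- $y_i\notin\,]Y_k/2,2Y_k[$, or
- $i\ge a_k+3$ and $\omega([a_k+1,i-1])>\eta Y_k$.

If there is none, put $a_{k+1}=\infty$ and stop. The $k$-th *core* is $K_k=[a_k+1,a_{k+1}-1]$, regarded as empty when $a_{k+1}<a_k+3$.

**Lemma 3.1** *Let $I=[c,d]\subset K_k$. With constants independent of $\eta$:*

*a) $s\approx Y_k$ on $K_k$, and $\omega(I)\le\eta Y_k$ if $d+1\in K_k$;*

*b) $\|\int_I s\varphi'\|\lesssim Y_k\sqrt{m_I}\,[\varphi]_I$ for all $\varphi\in H^1(I;H)$;*

*c) $\omega(I)\approx Y_k\sqrt{m_I}\,\delta_I$.*

*Proof* Part a) follows from (7) and the construction. For $|I|\le3$, b) is the Cauchy–Schwarz inequality.

For $|I|>3$ it suffices to treat scalar $\varphi$ with $\min\varphi=0$. Let $\chi$ be the trapezoidal bump on $[c,d-1]$ that equals $1$ on $[c+1,d-2]$. Apply a) to $\chi\varphi$. Apply Cauchy–Schwarz to $(1-\chi)\varphi$, whose support has measure at most $3$. This gives $-\int s\varphi'\lesssim Y_k[\varphi]_I$. The same argument for $\max\varphi-\varphi$ completes b).

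Part c) follows from a) and b). ∎

**Lemma 3.2** *If $\eta$ is small enough, depending only on $\alpha$ and $N$, the following holds. Let $t_1\le t_2$ and $\tau_i=\tau(t_i)$, with $[\tau_1,\tau_2+2]\subset K_k$. Then*
$$[U]^2_{[\tau_1,\tau_2]}\lesssim\Delta\theta,\qquad \|\Delta x\|\lesssim Y_k\big(\Delta\theta+\sqrt{\Delta\theta}\big).$$

*Proof* Put $n=[U]_{[\tau_1,\tau_2]}$ and $\varphi_i=\|U-u(t_i)\|^2$, so that $\langle u(t_i),U'\rangle=-\varphi_i'/2$. Monotonicity gives
$$\langle u(t_1)-e^{-\Delta\tau}u(t_2),\,x(t_1)-x(t_2)\rangle\ge0.$$
With (3) and (4) we obtain
$$\int_{\tau_1}^{\tau_2}s\varphi_1'\le4\Delta\sigma+e^{-\Delta\tau}\int_{\tau_1}^{\tau_2}s\varphi_2'\lesssim Y_k\Delta\theta+Y_ke^{-\Delta\tau}\Delta\tau\,\Delta\theta\lesssim Y_k\Delta\theta .$$
Extend $\varphi_1$ affinely to a bump on $[\tau_1,\tau_2+1]$. Its seminorm is at most $4n^2$, so Lemma 3.1 a) yields
$$\varphi_1(\tau_2)\int_{\tau_2}^{\tau_2+1}s-\int_{\tau_1}^{\tau_2}s\varphi_1'\le4\eta Y_kn^2 .$$
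Hence $\|\Delta u\|^2\le C(\Delta\theta+\eta n^2)$, with $C$ independent of $\eta$.

Apply this on each interval of a partition and sum. By superadditivity, $n^2\le(C+1)\Delta\theta+C\eta n^2$. Taking $\eta\le1/(2C)$ proves the first estimate. The second follows from (3) and Lemma 3.1 b). ∎

From now on $\eta$ is fixed. If $\sum Y_k<\infty$, then (7) shows that $s$ is bounded on $[N,\infty[$ and that
$$\sum_k\Big(\sup_{Z_k}s+V_1(s;Z_k)\Big)<\infty,\qquad Z_k=[a_k-4,a_k+4]\cap[N,\infty[. \tag{8}$$
In that case $s\to0$ if the sequence $(a_k)$ is infinite, and $\liminf s>0$ if it stops.

**Lemma 3.3** *Suppose $\sum Y_k=\infty$. There are intervals $J_l$ at mutual distance at least $12$, numbers $S_l>0$, and bumps $w_l$ on $J_l$ such that*
$$[w_l]=1,\qquad -\int sw_l'\approx S_l,\qquad \sum_l\min\{1,S_l\}=\infty .$$
*For each $l$, one of the following holds:*

- *$J_l$ is a core $K_k$ and $S_l\approx Y_k$;*
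- *$w_l'$ is constant on each of two unit intervals, on which $\int s\le S_l$, and vanishes elsewhere.*

*Moreover, (C) fails.*

*Proof* Consider the indices $k$ with $Y_{k+1}>Y_k/2$. Along a run of the other indices, $Y_k$ decreases geometrically. Hence the sum of $\min\{1,Y_{k+1}\}$ over the indices considered diverges. Retain a residue class modulo $14$ on which it still diverges, and put $S=Y_{k+1}$.

If $Y_{k+1}\ge2Y_k$, take $J=[a_k,a_{k+1}+1]$ and the trapezoid $w$ of height $1/2$ with ramps of length one. Then $-\int sw'=(Y_{k+1}-Y_k)/2$.

Otherwise $\omega(K_k)>\eta Y_k$. Take $J=K_k$ and a nearly optimal bump, and use Lemma 3.1 b).

In both cases $|J|\ge1$, $s_J\approx S$ and $\delta_J\approx1$. Thus $\Phi(J)\gtrsim\min\{1,S\}$, and (C) fails. ∎

## 4 Convergence of the Trajectories

In this section (H) and (C) hold. By Lemma 3.3, $\sum Y_k<\infty$; in particular $Y_k\lesssim1$. We must control the term $-s\dot g$ in (5), and we begin with a scalar inequality.

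**Lemma 4.1** *Let $[a-1,b+3]\subset K_k$, $Y=Y_k$, and $h\in H^1([a,b])$ with $0\le h\le1$. Let $Q$ be the supremum of $\sum_j\min_{I_j}(h+Y)\,[h]_{I_j}^2$ over partitions of $[a,b]$. For $0<\varepsilon\le1$,*
$$-\int_a^bsh'\lesssim\varepsilon YQ+\varepsilon^{-1}\Psi([a-1,b+3])+Y .$$

*Proof* Extend $h$ by constants and put $c_0=a$. Given $c_j$, put $G_j=h(c_j)+Y$, and let $c_{j+1}$ be the first point at which $I_j=[c_j,c_{j+1}]$ satisfies
$$m_{I_j}[h]_{I_j}^2=G_j^2/4 .$$
Such a point is at most $b+1$. If there is none, put $c_{j+1}=b+2$ and stop. The process ends by superadditivity.

Add the two intervals $[a-1,a]$ and $[b+2,b+3]$, defining $G_j$ in the same way. On each $I_j$ we have $G_j/2\le h+Y\le3G_j/2$. The three intervals on which equality may fail have length at least one. Hence
$$\sum_jG_j^3/m_{I_j}\lesssim Q+1 .$$

Next we make a Whitney-type refinement. Whenever adjacent intervals $I,I'$ satisfy $m_I\le m_{I'}/4$, insert in $I'$ the points at distances $2^im_I\le m_{I'}/4$, $i\ge0$, from the common endpoint. Adjacent pieces $P$ of the new partition have comparable $m_P$. Let $G_P=G_j$ for $P\subset I_j$. Summing geometric series gives
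$$[h]_P^2\le G_P^2/m_P,\qquad \sum_PG_P^3/m_P\lesssim Q+1. \tag{9}$$

Let $\chi$ be the piecewise affine hat function at the node between two adjacent pieces $P,P'$, and let $I=P\cup P'$. The bump $h\chi$ has seminorm $n\lesssim G_P/\sqrt{m_P}$. Writing $m=m_I$ and $\delta=\delta_I$, we have both
$$Y\sqrt m\,\delta n\le\varepsilon Y^2n^2+\varepsilon^{-1}m\delta^2\qquad\text{and}\qquad\delta n\le\varepsilon n^3+\varepsilon^{-1/2}\delta^{3/2}.$$
Lemma 3.1 c) therefore gives
$$-\int s(h\chi)'\lesssim\varepsilon\big(Y^2n^2+Y\sqrt m\,n^3\big)+\varepsilon^{-1}\Phi(I)\lesssim\varepsilon YG_P^3/m_P+\varepsilon^{-1}\Phi(I).$$
Sum over the nodes and use (9). The intervals $I$ form two nonoverlapping families. The hats add up to $1$ on $[a,b+2]$, and their sum is monotone on each of the two end intervals, which contribute $O(Y)$. ∎

**Lemma 4.2** *Let $z\in A^{-1}(0)$ and $t_1<t_2$, with $J=[\tau(t_1)-1,\tau(t_2)+3]\subset K_k$. If $R\ge1$ and $\|x-z\|\le R$ on $[t_1,t_2]$, then*
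$$\Delta\|x-z\|^2+cY_k\Delta\sigma\le C\big(R^2\Psi(J)+RY_k\big),$$
*where $c,C>0$ depend only on $\alpha$ and $N$.*

*Proof* The function $g$ need not be an $H^1$ function of $\tau$. We correct it by a Skorokhod reflection. Let $Y=Y_k$, $s_-=\inf_{K_k}s$ and $L=4R^2/s_-$, and define
$$\hat\sigma(t)=\min_{t_1\le t'\le t}\{\sigma(t')+L(\tau(t)-\tau(t'))\},\qquad B=\sigma-\hat\sigma\ge0,\qquad\hat g=g+B .$$
Then $B(t_1)=0$, and $0\le\Delta\hat\sigma\le L\Delta\tau$ on every time interval.

Consider a component of $\{B>0\}$, with left endpoint $t_*$ and total $\sigma$-increment $\ell$. For increments from $t_*$ to a point of the component, $\Delta\sigma\ge\Delta\hat\sigma=L\Delta\tau$. By (4), $R\int\|\dot u\|\le\Delta\sigma/2$, so (5) gives
$$-\tfrac32\Delta\sigma\le\Delta g\le-\tfrac12\Delta\sigma .$$
It follows that $B\le\ell\le2g(t_*)\le2R$ and $\hat g\le3g(t_*)$ on the component. Also $g\ge g(t_*)/2$ as long as $\Delta\sigma\le\ell/6$. Thus, over the component,
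$$\int\hat g\,(d\sigma+d\hat\sigma)\le6\ell g(t_*)\le72\int g\,d\sigma.$$
On $\{B=0\}$ we have $d\hat\sigma=d\sigma$. With $\mu=(\sigma+\hat\sigma)/Y$, we conclude that
$$0\le\hat g\le3R,\qquad Y\int_{t_1}^{t_2}(\hat g+Y)\,d\mu\lesssim\int_{t_1}^{t_2}(g+Y)\,d\sigma. \tag{10}$$

Since $d\hat g=\langle x-z,du\rangle-d\hat\sigma$, we have $|\Delta\hat g|^2\lesssim R^2\Delta\tau\Delta\mu$ on every time interval. Hence $\hat g=3R\,h\circ\tau$, where $0\le h\le1$ and $\int h'^2\lesssim\Delta\mu$. By Lemma 3.2,
$$|\Delta\hat g|\le R\|\Delta u\|+\|\Delta x\|+|\Delta B|\lesssim R\big(\sqrt{\Delta\mu}+\Delta\mu\big).$$
As $|\Delta h|\le1$, this gives $|\Delta h|^2\lesssim\Delta\mu$. So $[h]^2\lesssim\Delta\mu$ on every subinterval, and (10) yields $YQ\lesssim\int(g+Y)\,d\sigma$.

Finally, (5) gives
$$\tfrac12\Delta\|x-z\|^2=-3R\int sh'\,d\tau-\int s\,d\hat\sigma-\int g\,d\sigma,$$
and $\int s\,d\hat\sigma\ge s_-(\Delta\sigma-2R)$. Apply Lemma 4.1 with $\varepsilon=\varepsilon_0/R$. For a small constant $\varepsilon_0$, the term containing $Q$ is absorbed by the last two integrals. ∎

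**Theorem 4.1** *Assume (H), (C) and $A^{-1}(0)\neq\emptyset$. For every trajectory of (1), $x(t)$ converges weakly to a zero of $A$. If $s\not\to0$, the convergence is strong, and $e^tv(t)$ converges strongly to a nonzero vector.*

*Proof* By Proposition 3.1, $\tau(t)\to\infty$. Fix $z\in A^{-1}(0)$ and large times $T_1<T_2$. Put $R=1+\max_{[T_1,T_2]}\|x-z\|$.

Suppose first that $(a_k)$ is infinite. While $\tau\in[a_k+2,a_{k+1}-4]$, apply Lemma 4.2. The other values of $\tau$ lie in the sets $Z_k$. There (5) gives $\frac d{dt}\|x-z\|^2\le-2s\dot g$, and integration by parts bounds the increment by $CR(\sup_{Z_k}s+V_1(s;Z_k))$. Summing, and using (8), (C) and $\sum Y_k<\infty$, we get
$$\|x(T_2)-z\|^2\le\|x(T_1)-z\|^2+\epsilon(T_1)R^2,\qquad \epsilon(T_1)\to0\ \text{ as }T_1\to\infty .$$
This shows first that $x$ is bounded, and then that $\|x(t)-z\|$ has a limit. Since $v\to0$ and $A$ is maximal monotone, every weak cluster point of $x$ is a zero of $A$. These are the two hypotheses of Opial's lemma [9], which gives weak convergence.

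Suppose now that $(a_k)$ stops, which is the case $s\not\to0$. Lemma 4.2 on the last core gives
$$\|x(T_2)-z\|^2+cY_k\Delta\sigma\le\|x(T_1)-z\|^2+\epsilon(T_1)R^2+CR .$$
Thus $x$ and $\sigma$ are bounded, and so is $\theta$. By Lemma 3.2, $x$ and $u$ satisfy the Cauchy criterion. The limit of $x$ is a zero of $A$, and $e^tv=e^\theta u$ has a nonzero limit. ∎

**Remark 4.1** For nondecreasing $\alpha$, the convergence of $x$ extends to the relaxed solutions of [2, Theorem 5.2], whose coefficient $\lambda(t)$ may take any value within a jump. Indeed, $\dot v=0$ almost everywhere on the set of times at which $\|v\|^2$ is a jump point. The change of time $d\tilde t=(\alpha(\|v\|^2)/\lambda)\,dt$ therefore produces a trajectory of (1).

## 5 Nonconvergent Trajectories for Convex Functions

Throughout this section (H) holds.

### 5.1 Prescribing a Trajectory

We now take $\tau$ as the independent variable. On a half-line, choose a unit vector field $u\in H^1_{\rm loc}$ and a locally integrable $\sigma'\ge0$. Define $x$, starting from $0$, by
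$$x'=-\sigma'u-su'.$$
For $c<d$, set
$$D^+(c,d)=\int_c^d\Big\{\big(\langle u(c),u\rangle-e^{c-\tau}\big)\sigma'+s\langle u(c),u'\rangle\Big\}d\tau,$$
$$D^-(c,d)=\int_c^d\Big\{\big(e^{d-\tau}-\langle u(d),u\rangle\big)\sigma'-s\langle u(d),u'\rangle\Big\}d\tau .$$
We call the coefficient of $\sigma'$ the *weight*, and the other summand the *$s$-term*.

**Lemma 5.1** *Suppose $x$ is bounded and $D^\pm(c,d)\ge0$ for all $c<d$. Then, after a change of time, $(x,e^{-\tau}u)$ is a trajectory of (1) for $A=\partial f$, where $f:H\to\mathbb R$ is convex and Lipschitz and attains its minimum.*

*Proof* Let $v=e^{-\tau}u$ and $F'=-e^{-\tau}\sigma'$. Then
$$F(d)-F(c)-\langle v(c),x(d)-x(c)\rangle=e^{-c}D^+(c,d),$$
$$F(c)-F(d)-\langle v(d),x(c)-x(d)\rangle=e^{-d}D^-(c,d).$$
Following Rockafellar's classical construction [10], put
$$f(y)=\sup_\tau\{F(\tau)+\langle v(\tau),y-x(\tau)\rangle\}.$$
Then $f(x(\tau))=F(\tau)$, $f$ is convex and Lipschitz, and $v(\tau)\in\partial f(x(\tau))$. Every weak cluster point of $x$ minimizes $f$, since $v\to0$. The change of time $dt=(1+\sigma'/s)\,d\tau$ turns the equation for $x$ into (3). ∎

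An *arc of size $S$* on a compact interval $J$ is a field
$$u=\sqrt{1-W^2}\,b+Wp .$$
Here $b,p$ are orthonormal, $W\ge0$ vanishes at the left endpoint of $J$, and $[W]_J\le1/4$. We also require one of the following:

(i) $J\subset K_k$, $S\approx Y_k$, and $W$ is a finite sum of bumps $W_j$ on nonoverlapping intervals $I_j$;

(ii) $W'$ is constant on each of at most two unit intervals, on which $\int s\lesssim S$, and vanishes elsewhere.

**Lemma 5.2** *On an arc there is a density $\sigma'$ with $\int_J\sigma'\lesssim S[W]_J^2$ such that $D^\pm(c,d)\ge0$ for $c,d\in J$. These inequalities persist for any larger density. In case (i), $\sigma'$ is defined bump by bump, vanishes off the $I_j$, and satisfies $\int_{I_j}\sigma'\lesssim S[W_j]^2$.*

*Moreover, for $[c,d]\subset J$ and every unit vector $y$,*
$$\Big\|\int_c^dsu'\Big\|\lesssim S[W]_J,\qquad\Big|\int_c^ds\langle y,u'\rangle\Big|\lesssim S[W]_J\sup_J\|u-y\|. \tag{11}$$

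*Proof* We have $\langle y,u'\rangle=-\frac12(\|u-y\|^2)'$. So (11) follows from Lemma 3.1 b) in case (i), and is immediate in case (ii).

Since $[u]_J\le1/2$, the weights in $D^+$ and $D^-$ are at least $\frac12\min\{1,\tau-c\}$ and $d-\tau$, respectively. In case (ii), for any $c\in J$,
$$|\langle u(c),u'\rangle|\le\|u-u(c)\|\,\|u'\|\lesssim[W]_J^2\min\{1,|\tau-c|\}.$$
It then suffices to take $\sigma'=Cs[W]_J^2$ on the support of $W'$.

In case (i), let $M$ be the uncentered Hardy–Littlewood maximal operator. On $I_j=[a,a']$ put
$$q=2(MW_j')^2+\frac d{d\tau}V_2(W_j;[a,\tau])^2,$$
and put $q=0$ off the $I_j$. The $L^2$ maximal inequality gives $\int_{I_j}q\lesssim[W_j]^2$.

Let $[c,d]\subset I_j$. On $[c,d]$ we have $MW_j'\ge|W(d)-W(c)|/(d-c)$. With superadditivity, this gives
$$[W]_{[c,d]}^2\le\int_c^dq,\qquad|W(d)-W(c)|^2\le\min\Big\{\int_c^d(\tau-c)q,\ \int_c^d(d-\tau)q\Big\}. \tag{12}$$
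Splitting increments at zeros of $W$ extends (12) to all $[c,d]\subset J$.

Let $\varphi=\|u-u(c)\|^2$ and $c'=\min\{d,c+1\}$. On $[c,c']$, integrate by parts and use (7). On $[c',d]$, use Lemma 3.1 b). Together with (12), this gives
$$\Big|\int_c^ds\varphi'\Big|\lesssim S\Big(\sup_{[c,c']}\varphi+[u]^2_{[c',d]}\Big)\lesssim S\int_c^d\min\{1,\tau-c\}\,q .$$
The symmetric estimate holds at $d$. Hence $\sigma'=CSq$ has the required properties. ∎

We shall concatenate arcs at mutual distance at least $12$, keeping $u$ constant between them. An arc on $[c,d]$ is flanked by a *left rest* $[c-2,c-1]$ and a *right rest* $[d+1,d+2]$, on which $\sigma'$ equals a prescribed constant. Off the arcs and rests, $\sigma'=0$.

It suffices to check $D^+(c,d)\ge0$ when $c$ lies in an arc. Indeed, if $c$ lies in a gap, the integrand is nonnegative up to the next arc, and moving $c$ to the start of that arc only decreases the later weights. Likewise, it suffices to check $D^-(c,d)\ge0$ when $d$ lies in an arc.

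Let $e_1,e_2$ be orthonormal, and write $\xi=\langle x,e_1\rangle$ and $\zeta=\langle x,e_2\rangle$. Both constructions proceed in *stages* $\nu=0,1,\dots$, with $\psi_\nu=2^{-\nu}\psi_0$ and $\psi_0$ small. An even stage lasts until $\xi\ge1$, and an odd stage until $\xi\le0$. Consequently $x$ has no weak limit.

### 5.2 A Planar Construction

**Proposition 5.1** *If $\sum Y_k=\infty$ and $\dim H\ge2$, there is a curve that satisfies the hypotheses of Lemma 5.1 and has no weak limit.*

*Proof* Use the intervals $J_l$ of Lemma 3.3 in order. In stage $\nu$, put on $J_l$ the arc of size $S_l$ with
$$b=e_2,\qquad p=(-1)^\nu e_1,\qquad W=\psi_\nu w_l/\max\{1,S_l\}.$$
Put $\ell_l=\psi_\nu\min\{1,S_l\}$. Give both rests of this arc the density $L\psi_\nu\ell_l$, where $L$ will be large. The constants below do not depend on $L$.

Across the arc, $(-1)^\nu\xi$ changes by $-\int sW'-\int W\sigma'$. The first term is $\approx\ell_l$ and the second is $O(\psi_\nu^2\ell_l)$. Within the arc, $\xi$ moves by $O(\ell_l)$, and it is constant between arcs. We end each stage at the end of the first arc after which its target is reached. Since $\sum\min\{1,S_l\}=\infty$, each stage does end. Moreover, $\sum\ell_l\approx1$ over each stage, and $|\xi|\lesssim1$.

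By (11), an arc and its rests move $\zeta$ by $O((1+L)\psi_\nu\ell_l)$. Hence $x$ is bounded. Also, for all $c<d$,
$$\Big|\int_c^ds\langle e_1,u'\rangle\Big|\le|\xi(d)-\xi(c)|+\int|\langle e_1,u\rangle|\sigma'\lesssim1. \tag{13}$$

Let $d$ lie in an arc. That arc contributes nonnegatively to $D^-(c,d)$. By (11), the $s$-term of an earlier arc $l$ of stage $\nu$ is $O(\psi_\nu\ell_l)$, while its right rest contributes at least $L\psi_\nu\ell_l$. Thus $D^-\ge0$ for large $L$.

Let $c$ lie in an arc of stage $\nu$. That arc contributes nonnegatively to $D^+(c,d)$. Beyond it, the weight is at least $1/2$ wherever $\sigma'\neq0$. By (11), the left rest of each later arc compensates the whole $s$-term of that arc if it belongs to stage $\nu$ or $\nu+1$.

In the subsequent stages, the left rests compensate the part $\langle u(c),e_2\rangle s\langle e_2,u'\rangle$ of the $s$-term. The remaining parts add up to $O(\psi_\nu)$ by (13). If they occur, $[c,d]$ contains all right rests of stage $\nu+1$, which contribute $\gtrsim L\psi_\nu$. Thus $D^+\ge0$ for large $L$. ∎

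### 5.3 An Infinite-dimensional Construction

**Proposition 5.2** *Suppose that $\sum Y_k<\infty$ and (C) fails. Then $s\to0$. If $\dim H=\infty$, there is a curve that satisfies the hypotheses of Lemma 5.1 and has no weak limit.*

*Proof* **Step 1: selection of bumps.** Since $\Psi([T,\infty[)=\infty$ for all $T\ge N$, there are nonoverlapping intervals $I_j$ tending to infinity with $\Phi(I_j)>0$ and $\sum\Phi(I_j)=\infty$.

Those not contained in a core contribute a finite sum. For lengths below one, this follows from (6) and (8). For the others, $\Phi(I_j)\le s_{I_j}\lesssim\max Y_k$, the maximum being over the intervals $[a_k,a_{k+1}]$ that meet $I_j$; and each $[a_k,a_{k+1}]$ meets a bounded number of these $I_j$. We discard all intervals not contained in a core.

Each core also contributes a finite sum. Indeed, apply Lemma 3.1 b) to finite sums $\sum\omega(I_j)w_j$, with nearly optimal bumps $w_j$ of seminorm one. This gives $\sum_{I_j\subset K_k}\omega(I_j)^2\lesssim Y_k^2$, while $\Phi(I_j)\lesssim\omega(I_j)^2/Y_k^2$. Therefore $(a_k)$ is infinite and $s\to0$.

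For $I_j\subset K_k$, write $S=Y_k$, $m=m_{I_j}$ and $\delta_j=\delta_{I_j}$. Choose a nearly optimal bump $w_j$ on $I_j$, scaled so that
$$n_j:=[w_j]=\min\{\sqrt m\,\delta_j/S,\ \sqrt{\delta_j}\}.$$
By Lemma 3.1 c), $\Gamma_j:=-\int sw_j'\approx S\sqrt m\,\delta_jn_j\approx\Phi(I_j)$. Since $\|w_j\|_\infty\le\sqrt m\,n_j$,
$$S^2n_j^2+S\|w_j\|_\infty n_j^2\lesssim\Gamma_j\lesssim S\delta_j,\qquad n_j^2\le\delta_j,\qquad\sum\Gamma_j=\infty. \tag{14}$$

We now form *packets*. If the intervals of length at least one carry a divergent sum, each of them is a packet. Otherwise, a packet consists of the shorter intervals whose left endpoints have a given integer part. By (6) and (7), $\sum\delta_j\lesssim1$ in each packet. Keeping a suitable residue class, we may assume that the packets are at mutual distance at least $40$.

Discard the first and last packets of each core. Discard also every packet in $K_k$ that lies within distance $20$ of a point $\tau$ such that $Y_{k'}>2^{a_{k'}-\tau}Y_k$ for some $k'>k$. A geometric series shows that the total $\Gamma$ lost because of a given $k'$ is $O(Y_{k'})$. So $\sum\Gamma_j$ still diverges.

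The $20$-neighborhood of each remaining packet lies in its core $K_k$. For $c$ in this neighborhood,
$$Y_{k'}\le2^{\tau-c}\,Y_k\qquad\text{whenever }\tau\ge c\text{ and }\tau\in K_{k'}. \tag{15}$$

**Step 2: the curve.** Extend $e_1,e_2$ to an orthonormal sequence $(e_i)$. Let $P$ be the orthogonal projection onto ${\rm span}(e_1,e_2)$, and let $P^\perp=\mathrm{Id}-P$. For a small constant $\beta>0$, define
$$b_0=e_3,\qquad b_{i+1}=\sqrt{1-\beta^2}\,b_i+\beta e_{i+4}.$$
Between arcs, $u$ equals the current vector $b_i$, starting with $b_0$. This vector is the $b$ of the next arc.

In stage $\nu$, write $\psi=\psi_\nu$ and $\varepsilon=\psi^3$. Skip forward until all remaining $Y_k$ are at most $\varepsilon$. On the packets we use $W=\varepsilon\sum w_j$, with $p$ the unit vector in the direction of $e_2+(-1)^\nu\psi e_1$. By Lemma 5.2 and (14), one bump moves $Px$ by
$$\big(\varepsilon\Gamma_j-O(\varepsilon^3\Gamma_j)\big)p .$$
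During one packet, $Px$ stays within $O(\varepsilon S)$ of its initial position.

A *cycle* uses consecutive packets of one core whose total displacement is
$$\ell\,\big(e_2+(-1)^\nu\psi e_1\big),\qquad S\le\ell\le2S.$$
It consists of three kinds of arcs, all of size $S=Y_k$.

- *Legs.* Split the packets into consecutive groups with $\varepsilon^2\sum n_j^2\le1/16$, and with $\varepsilon^2\sum n_j^2\ge1/32$ except in the last group. Each group forms an arc of type (i). By (14), there are $O(1+\varepsilon/S)$ legs.
- *Turns.* At distance $12$ after each leg, put an arc of length one with $p=e_{i+4}$ and $W$ rising affinely from $0$ to $\beta$. It changes $b_i$ into $b_{i+1}$.
- *One descent.* At distance $12$ before the first leg, put an arc of length two with $p=e_2$ and $W$ a tent of height $\beta$. With the density of Lemma 5.2 it moves $\zeta$ by $O(\beta S)$. Increase $\sigma'$ on its first half so that it moves $\zeta$ by exactly $-(1+6\psi^2)\ell$. This is possible for small $\beta$, and requires mass $O(S/\beta)$.

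Every rest of the cycle receives the density $LS$. We fix $\beta$ and $\psi_0$ first and $L$ last. Turns and rests do not move $Px$.

A cycle changes $\xi$ by $(-1)^\nu\psi\ell$ and $\zeta$ by $-6\psi^2\ell$. Forming cycles greedily wastes a displacement $O(Y_k)$ in the $k$-th core. Since $\sum Y_k<\infty$ and $\sum\Gamma_j=\infty$, each stage reaches its target after finitely many complete cycles, and we end it there. For small $\psi_0$, we have $-1\le\xi\le2$ throughout, and $1\le\psi\sum\ell\le3$ in each stage.

**Step 3: boundedness.** The preceding bounds show that $Px$ is bounded. Over an arc and its rests, or over any part of them, $P^\perp x$ moves by a combination of at most two $b_i$, with coefficients $O_{L,\beta}(S)$. Each $b_i$ occurs in at most four arcs, and $\langle b_i,b_j\rangle=(1-\beta^2)^{|i-j|/2}$. Hence, with constants depending on $L$ and $\beta$,
$$\sup\|P^\perp x\|^2\lesssim\sum_{\rm arcs}S^2\lesssim\sum_{\rm cycles}(S^2+\varepsilon S)\lesssim\sum_\nu\psi_\nu^2<\infty .$$

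**Step 4: the planar component.** We claim that, during a cycle of stage $\nu$, the function $\zeta+a\xi$ never exceeds its initial value if $|a|\le2\psi_\nu$.

On the descent, $\xi$ is constant. The coordinate $\zeta$ decreases on the first half, and lies at least $\ell-O(\beta S)$ below its initial value on the second half. After the descent, the increment of $\zeta+a\xi$ is at most
$$-(1+6\psi^2)\ell+(1+2\psi^2)(\ell+C\varepsilon S)\le0 .$$
This proves the claim.

Now let $|a|\le\psi_\nu$. After the end of a cycle of stage $\nu$, the function $\zeta+a\xi$ never exceeds its value at that end. Through stage $\nu+1$, this follows from the claim. Later it follows from the claim with $a=0$: stage $\nu+1$ lowers $\zeta$ by at least $6\psi_{\nu+1}=3\psi_\nu$, while $a\xi$ varies by at most $3\psi_\nu$.

If $c$ lies in a cycle of stage $\nu$ and size $S$, then $Pu(c)$ is a nonnegative multiple of some $e_2+ae_1$ with $|a|\le\psi_\nu$. Within that cycle $Px$ varies by $O(S)$. Therefore, with $C$ independent of $L$,
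$$\langle Pu(c),x(d')-x(d)\rangle\ge-CS\qquad(c\le d'\le d). \tag{16}$$

**Step 5: the inequalities $D^\pm\ge0$.** Let $d$ lie in an arc. Each earlier arc of size $S'$ contributes at least $-CS'$ to $D^-(c,d)$, and its right rest at least $LS'$. So $D^-\ge0$ for large $L$.

Let $c$ lie in an arc of size $S$ whose right rest ends at $d'$. The weight on that rest is at least $7/8-e^{-1}>1/2$. Hence $D^+(c,d)\ge0$ for $d\le d'$. For $d>d'$,
$$D^+(c,d)\ge\frac{LS}2+\langle u(c),x(d')-x(d)\rangle-\int_{d'}^de^{c-\tau}\sigma'. \tag{17}$$

Consider a later arc of size $S'$ that starts from $b_i$. On it,
$$\langle P^\perp u(c),u\rangle=\langle P^\perp u(c),b_i\rangle\langle b_i,u\rangle,\qquad \langle P^\perp u(c),b_i\rangle\ge0.$$
By (11), its left rest and any initial part of the arc contribute at least $(L-C)S'\langle P^\perp u(c),b_i\rangle$ to $\langle P^\perp u(c),x(d')-x(d)\rangle$. Right rests and incomplete left rests contribute nonnegatively. With (16), the middle term of (17) is therefore at least $-CS$ for large $L$.

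The $i$-th later arc and its rests lie beyond $c+10i$, and carry mass at most $3LS'$ for large $L$. By (15), the last integral in (17) is at most
$$3LS\sum_{i\ge1}(2/e)^{10i}\le LS/4.$$
Thus $D^+(c,d)\ge LS/4-CS\ge0$ for large $L$. ∎

Theorem 4.1, Lemma 5.1 and Propositions 5.1 and 5.2 together give the main result.

**Theorem 5.1** *Let $\alpha$ satisfy (H). Suppose either that $\dim H=\infty$, or that $\dim H\ge2$ and $\sqrt r/\alpha(r)\not\to0$ as $r\to0^+$. The following are equivalent.*

*a) Condition (C) holds.*

*b) For every maximal monotone $A$ on $H$ with a zero, and every trajectory of (1), $x(t)$ converges weakly to a zero of $A$.*

*c) For every convex Lipschitz $f:H\to\mathbb R$ with a minimizer, every bounded trajectory of (1) with $A=\partial f$ converges weakly.*

*If $\sqrt r/\alpha(r)\not\to0$, then "weakly" may be replaced by "strongly". The implication a) ⇒ b) holds in every Hilbert space.*

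## 6 Power Laws, Quantized Laws and Oscillating Laws

**Corollary 6.1** *Assume (H). Condition (C) holds if $s^{2/3}$ has finite $3/2$-variation on $[N,\infty[$, and in particular if $s$ has bounded variation there. It fails if $s$ is unbounded there.*

*Hence, for $\dim H\ge2$ and $\gamma\in\mathbb R$, the system $\|v\|^\gamma\dot x+\dot v+v=0$, $v\in A(x)$, has property b) of Theorem 5.1 if and only if $\gamma\le1$.*

*Proof* Young's inequality [8] states that $|\int_Iw\,ds|\le C_{p,q}V_p(w;I)V_q(s;I)$ if $1/p+1/q>1$, and $w$ is continuous and vanishes at an endpoint. Use it with $(p,q)=(2,3/2)$ when $|I|\ge1$, and use Cauchy–Schwarz when $|I|<1$. This gives $\omega(I)\lesssim\sqrt{m_I}\,V_{3/2}(s;I)$.

If $\sup_Is\le2\inf_Is$, then
$$\Phi(I)\lesssim s_I^{-1/2}\,V_{3/2}(s;I)^{3/2}\lesssim V_{3/2}(s^{2/3};I)^{3/2}.$$
Otherwise the same final bound follows from $\Phi(I)\le\sup_Is$. Summing proves (C).

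Bounded variation suffices because $|a^{2/3}-b^{2/3}|^{3/2}\le|a-b|$ for $a,b\ge0$. If $s$ is unbounded, then $\sum Y_k=\infty$ and Lemma 3.3 applies. For the power law, $s(\tau)=e^{(\gamma-1)\tau}$. ∎

Next let $\rho_k$ decrease strictly to $0$, and round the coefficient $\|v\|$ up to the grid $(\rho_k)$:
$$\alpha(r)=\rho_k\quad\text{for }\rho_{k+1}<\sqrt r\le\rho_k,\qquad \alpha(r)=\rho_0\quad\text{for }\sqrt r>\rho_0. \tag{18}$$
Trajectories exist and are unique. They are obtained by joining the constant-coefficient solutions of [1], and the switching times do not accumulate because $\|v(t)\|\ge e^{-t}\|v(0)\|$.

**Corollary 6.2** *Let $\dim H\ge2$. The feedback (18) has property b) of Theorem 5.1 if and only if*
$$\sum_k\Big(1-\frac{\rho_{k+1}}{\rho_k}\Big)^3<\infty .$$
*In that case the convergence is strong.*

*Proof* Put $\tau_k=-\log\rho_k$ and $d_k=\tau_{k+1}-\tau_k$. The stated condition is equivalent to $\sum d_k^3<\infty$. We have $s(\tau)=e^{\tau_k-\tau}$ on $[\tau_k,\tau_{k+1}[$, so $s\not\to0$.

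If the series converges, then $s\to1$ and $s-1$ is square integrable near $+\infty$. Since $\omega(I)\le\|s-1\|_{L^2(I)}$, we get $\Phi(I)\lesssim\int_I(s-1)^2$. Thus (C) holds.

Conversely, let $r_k=\min\{1,d_k\}/4$ and $I_k=[\tau_{k+1}-r_k,\tau_{k+1}+r_k]$. Then $s\le e^{-3r_k}$ inside the left half of $I_k$, and $s\ge e^{-r_k}$ on the right half. A tent gives $\delta_{I_k}\gtrsim r_k$, whence $\Phi(I_k)\gtrsim r_k^3$.

From a finite family of these intervals, select disjoint ones greedily in decreasing order of length. Each $I_k$ lies in the triple of a selected $I_i$ with $r_k\le r_i$. The left halves are disjoint, so the indices assigned to $i$ satisfy $\sum r_k^3\le6r_i^3$. Thus (C) implies $\sum r_k^3<\infty$. ∎

**Corollary 6.3** *Let $a,b\ge0$, and let $\alpha$ be given near $0$ by*
$$s(\tau)=\tau^{-a}\big(1+\tfrac14\tau^{-b}\sin\tau\big).$$
*Then $\alpha$ is smooth and increasing near $0$, and (C) holds if and only if $b>1/2$ or $2a+3b>2$.*

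*Proof* The feedback is increasing because $s'/s>-1$ for large $\tau$.

Suppose $b>1/2$. The nonincreasing part $\tau^{-a}$ contributes nonpositively to $-\int sw'$. Hence $\omega(I)\lesssim s_I\|\tau^{-b}\|_{L^2(I)}$, and $\Phi(I)\lesssim\int_I\tau^{-2b}$. Thus (C) holds.

Suppose $2a+3b>2$. The function $s^{2/3}-\tau^{-2a/3}$ vanishes at the multiples of $\pi$, and has variation $O(k^{-2a/3-b})$ on $[k\pi,(k+1)\pi]$. So Corollary 6.1 applies.

In the remaining case, a tent on $I_k=[2k\pi-\pi/2,\,2k\pi+\pi/2]$ gives $\delta_{I_k}\gtrsim k^{-b}$ for large $k$. Then $\Phi(I_k)\gtrsim\min\{k^{-2b},k^{-a-3b/2}\}\ge1/k$, and (C) fails. ∎

For $a=1/4$ and $b=1/2$, the function $s^{2/3}$ has finite $p$-variation for every $p>3/2$, yet (C) fails. The variation exponent in Corollary 6.1 is therefore optimal.

## 7 Conclusion

For power-monotone feedbacks, condition (C) replaces the sufficient condition (2) by one that is also necessary in infinite dimension. Two questions remain open.

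a) When $s\to0$, we have proved the necessity of (C) only in infinite dimension. In finite dimension at least two, Proposition 5.1 shows that $\sum Y_k<\infty$ is necessary. We do not know whether it is sufficient there.

b) Without (H), the residual still tends to zero when $A$ has a zero, by Proposition 3.1. We have no criterion for the convergence of $x$ in that generality.
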